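# Bursting in Two-Timescale Networks: The Exact Growth Exponent and a Two-Thirds Law for Weight Decay

Claude

*Autonomous unpublished manuscript*

## Abstract

A two-timescale network learns features slowly from a surrogate loss and fits a linear value function to them quickly. The convergence theorem of Chung et al. (2019) asserts that a TD(λ) head converges even when the features are linearly dependent. We show that this assertion is false, and determine what can be guaranteed in its place. We consider on-policy evaluation in finite ergodic chains with discounts bounded away from one, fast step sizes $\alpha_t\asymp t^{-a}$ and slow step sizes $\xi_t\asymp t^{-b}$, where $1/2<a<b\le1$. If the features are bounded and move by $O(\xi_t)$ per step, the value estimates are almost surely $O(t^{(3-a-2b)/6})$. This exponent is positive and cannot be improved. One purpose-built $C^\infty$ network on five states, trained on the mean-squared TD error, attains it for every such schedule and every λ, although its features converge. We also find the exact exponent when the head has weight decay $\eta_t\asymp t^{-c}$. The value estimates are bounded on all problems if and only if $\eta_t\gtrsim(\xi_t/\alpha_t)^{2/3}$. Strictly above this threshold, the classical TD error bound holds asymptotically, with no rank condition.

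## 1 Introduction

Linear temporal difference (TD) learning is stable on-policy, and its error is within a known factor of the best that its features allow (Tsitsiklis and Van Roy, 1997). Two-timescale networks (TTNs), introduced by Chung et al. (2019), aim to keep these guarantees while learning the features. A surrogate loss trains the network with small steps, and a linear head learns values with larger steps. The head should then behave as if the features were fixed.

Learned features need not be independent, and Theorem 1 of Chung et al. accordingly makes no rank assumption. It states that the TD(λ) weights converge almost surely to a fixed point for the limiting features. The proof freezes the features and appeals to the two-timescale principle of Borkar (1997). That principle requires bounded iterates and a unique fast equilibrium that is Lipschitz in the slow variable. These requirements can fail near a loss of rank: the head needs about $1/(\alpha_t\sigma^2)$ steps to adjust along a direction with singular value $\sigma$, so it need not be the faster learner.

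In this work, we determine the worst-case cost of this failure. For polynomial schedules, the value estimates can grow like

$$\Big(\min\Big\{\textstyle\sum_{i\le t}\alpha_i,\ 1/\eta_t\Big\}\Big)^{1/2}\,\big(\xi_t/\alpha_t\big)^{1/3}$$

whenever this quantity diverges, and they can grow no faster. Here $\eta_t\ge0$ is an optional weight decay on the head. The first factor is the size that the weights can reach unnoticed. The second is the fraction of that size which a slow change of features can expose. The upper bound holds along a single Markov trajectory, for any bounded features that move by $O(\xi_t)$ per step. The lower bound matches its exponent, using features that are actually produced by stochastic gradient descent on the surrogate loss.

The closest positive result is due to Wang and Zhang (2026). For *fixed*, possibly dependent features, they prove that the weights of linear TD converge to a bounded set of fixed points that share one value estimate. They cite learned features as a motivation. Our example shows that their conclusion does not extend to features that merely converge. Mahadevan et al. (2026) prove stability of two-timescale recursions with Markov noise, assuming a unique fast equilibrium that is Lipschitz in the slow variable. Khodadadian (2026) tracks drifting affine fixed points under a uniform contraction. Neither setting allows the rank to degenerate.

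The qualitative mechanism is known in adaptive control as parameter drift followed by *bursting* (Anderson, 1985; Sethares et al., 1986). Tsakalis (1997) gives worst-case lower bounds from a bursting scenario, and weight decay, or leakage, is a classical remedy (Ioannou and Kokotović, 1984). To our knowledge, the cube-root dependence on feature speed, the resulting threshold for the decay, and their realization by a TTN are new.

We first exhibit one burst in a two-unit linear network. We then state the upper bound and the matching example. The same example makes incremental least-squares TD (LSTD), the main head in the policy evaluation experiments of Chung et al., unbounded whenever $b<1$. All proofs are in the appendices.

## 2 Background

A fixed policy $\pi$ in a finite MDP induces a chain $(S_t)_{t\ge1}$. We assume it is irreducible and aperiodic, with stationary distribution $d_\pi$. Let $D=\mathrm{diag}(d_\pi)$ and $\|v\|_D^2=v^\top Dv$. Unmarked norms are Euclidean or operator norms. The reward $R_{t+1}$ and discount $\gamma_{t+1}$ are functions of the transition, with $0\le\gamma_{t+1}\le\gamma<1$. The value function is $V_\pi$.

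The network provides features $\mathbf x_\theta(s)\in\mathbb R^d$. The slow process has its own head $\bar{\mathbf w}$ and reduces the mean-squared TD error (MSTDE) $L=\mathbb E[\bar\delta_t^2]$, where

$$\bar\delta_t=R_{t+1}+\gamma_{t+1}\mathbf x_\theta(S_{t+1})^\top\bar{\mathbf w}-\mathbf x_\theta(S_t)^\top\bar{\mathbf w}.$$

It moves $(\theta,\bar{\mathbf w})$ by $-\xi_t\nabla(\bar\delta_t^2/2)$ and projects onto a compact convex set $\Theta$.

Let $\Phi_t$ have rows $\mathbf x_{\theta_t}(s)^\top$. The value estimate is $V_t=\Phi_t\mathbf w_t$. Starting from zero weights and a zero trace, the fast head runs TD(λ), with $\lambda\in[0,1]$:

$$
\begin{aligned}
\mathbf e_t&=\mathbf x_{\theta_t}(S_t)+\lambda\gamma_t\mathbf e_{t-1},\\
\delta_t&=R_{t+1}+\gamma_{t+1}V_t(S_{t+1})-V_t(S_t),\\
\mathbf w_{t+1}&=(1-\alpha_t\eta_t)\mathbf w_t+\alpha_t\delta_t\mathbf e_t .
\end{aligned}\tag{1}
$$

With $\eta_t=0$ this is Algorithm 2 of Chung et al., with the trace indexed in the standard way. Throughout, the schedules are

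$$\alpha_t=\alpha t^{-a},\quad \xi_t=\xi t^{-b},\quad \eta_t=\eta t^{-c},\qquad \tfrac12<a<b\le1,\quad 0<c\le\infty, \tag{2}$$

with $\alpha,\xi,\eta\in(0,1]$. The value $c=\infty$ means $\eta_t=0$. These step sizes satisfy the conditions of Chung et al. We define

$$h=\min\{c,1-a\},\qquad \kappa=\frac h2-\frac{b-a}{3},\qquad \gamma_\lambda=\frac{\gamma(1-\lambda)}{1-\gamma\lambda}.$$

## 3 Feature Drift and Bursts

A burst can already occur in a linear network. Take three states. State 1 moves to state 2 with reward $1$ and discount $1/2$. States 2 and 3 end the episode, with rewards $0$ and $-1$ and discount $0$. The next episode starts uniformly in $\{1,3\}$.

The observations of the three states are $(\frac12,0)$, $(1,0)$ and $(0,1)$. The network multiplies the observation by a $2\times2$ matrix with columns $p,q$. For TD(0) with a constant step-size ratio $\varepsilon$, the mean dynamics in rescaled slow time are

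$$
\begin{gathered}
\dot p=-(p^\top\bar{\mathbf w})\bar{\mathbf w},\qquad \dot q=-(1+q^\top\bar{\mathbf w})\bar{\mathbf w},\qquad \dot{\bar{\mathbf w}}=-(p^\top\bar{\mathbf w})p-(1+q^\top\bar{\mathbf w})q,\\
\varepsilon\dot{\mathbf w}=(\tfrac12-p^\top\mathbf w)p-(1+q^\top\mathbf w)q,\qquad \mathbf w(0)=0 .
\end{gathered}\tag{3}
$$

**Proposition 1.** *There is $c_0>0$ with the following property. For every small $\varepsilon$, there is an initialization within $O(\varepsilon^{1/3})$ of $p=0$, $q=(0,1)$, $\bar{\mathbf w}=(0,2)$ for which the value estimate $q^\top\mathbf w$ of state 3 exceeds $c_0\varepsilon^{-1/6}$ by time $1$.*

So the worst overshoot over a bounded set of initializations diverges as the timescales separate.

The mechanism has three steps. First, the small feature $p\approx(\varepsilon^{1/2},0)$ drives $w_1$ to order $\varepsilon^{-1/2}$. Second, this weight leaks into state 3 through $q_1\approx\varepsilon^{1/3}$, and the head cancels the leak using $q_2w_2$. Third, the surrogate moves $q_2$ through zero, and the cancellation disappears. The crossing lasts about $q_1/\varepsilon$ units of the head's time, whereas unlearning $w_1$ takes about $1/q_1^2$. These times balance at $q_1=\varepsilon^{1/3}$.

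## 4 Worst-Case Growth of Two-Timescale Networks

The upper bound uses only the following property of the slow process.

**Assumption 1.** For some $B<\infty$ and all $t$, $\|\Phi_t\|\le B$ and $\|\Phi_{t+1}-\Phi_t\|\le B\xi_t$.

Three remarks clarify the scope of the results.

1. Assumption 1 holds whenever the features are Lipschitz on $\Theta$ and the sampled surrogate gradients are bounded there. This covers smooth and ReLU networks. The features need not converge or have full rank.
2. The upper bound holds on one event of probability one for all feature sequences satisfying Assumption 1, even those chosen with knowledge of the trajectory.
3. The head (1) is unprojected, as in the TD(λ) part of the theorem of Chung et al. Their result on projected GTD2 is not at issue here.

**Theorem 1 (upper bound).** *Under (2) and Assumption 1, almost surely,*

$$\|\mathbf w_t\|=O(t^{h/2}),\qquad \|V_t\|=O(1+t^{\kappa}).$$

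*If $\kappa<0$, then also*

$$(1-\gamma_\lambda^2)\,\|V_t-V_\pi\|_D^2\le\min_{\mathbf u\in\mathbb R^d}\Big\{\|\Phi_t\mathbf u-V_\pi\|_D^2+\eta_t\|\mathbf u\|^2\Big\}+o(1).\tag{4}$$

If $\kappa<0$ and $\Phi_t\to\Phi_*$, then (4) gives the familiar guarantee for the limiting features, whatever their rank:

$$\limsup_t\|V_t-V_\pi\|_D\le(1-\gamma_\lambda^2)^{-1/2}\min_{\mathbf u}\|\Phi_*\mathbf u-V_\pi\|_D .$$

**Theorem 2 (matching example).** *There are a five-state problem, a $C^\infty$ feature map with one parameter $\theta$ and $d=3$, and a set $\Theta$ that meet the hypotheses of Theorem 1 of Chung et al. and have the following properties. Take any schedule (2), any $\lambda\in[0,1]$, and any initialization with $0<|\theta|\le2$, $\bar w_1^2+\bar w_2^2\le4$ and $|\bar w_3|\le2$. Then, almost surely:*

*(a) $\theta_t\to0$, and the MSTDE converges to its global minimum.*

*(b) The TD(λ) head satisfies*

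$$\limsup_{t\to\infty}\frac{\log\|\mathbf w_t\|}{\log t}=\frac h2,\qquad \limsup_{t\to\infty}\frac{\log(1+\|V_t\|)}{\log t}=\max\{\kappa,0\}.$$

*(c) If $b<1$ and the head is incremental LSTD(λ), with any fixed positive multiple of the identity as its initial matrix, then*

$$\limsup_{t\to\infty}\frac{\log(1+\|V_t\|)}{\log t}\ge\frac{1-b}{2}.$$

Without weight decay, $\kappa=(3-a-2b)/6>0$. Hence no schedule of the form (2) makes the original convergence statement true, even if it is weakened to boundedness of the value estimates.

Since $1-a>2(b-a)/3$, we have $\kappa\le0$ exactly when $c\le2(b-a)/3$. The two theorems therefore give a threshold.

**Corollary 1 (two-thirds law).** *For a schedule (2), the value estimates of (1) are almost surely bounded on every problem satisfying Assumption 1 if and only if $c\le2(b-a)/3$. Equivalently, $(\xi_t/\alpha_t)^{2/3}=O(\eta_t)$.*

## 5 Discussion and Conclusion

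Separating the timescales does not by itself make a linear head safe on learned features. For polynomial schedules, we have found the exact worst-case exponent and the least weight decay that removes the growth. A slightly larger decay still vanishes asymptotically and restores the linear error guarantee. The bounded object is then the value estimate: by Theorem 2(b), the weights can be unbounded for every vanishing decay in (2).

These are worst-case results. The network in Theorem 2 is purpose-built and not analytic, and its bursts occur along a sparse sequence of times. Proposition 1 uses a standard architecture, but concerns one burst of the mean dynamics. At $c=2(b-a)/3$ we prove boundedness but not (4), and for LSTD we prove only a lower bound.

## References

- B. D. O. Anderson. Adaptive systems, lack of persistency of excitation and bursting phenomena. *Automatica*, 1985.
- A. Benveniste, M. Métivier and P. Priouret. *Adaptive Algorithms and Stochastic Approximations*. Springer, 1990.
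- V. S. Borkar. Stochastic approximation with two time scales. *Systems & Control Letters*, 1997.
- W. Chung, S. Nath, A. G. Joseph and M. White. Two-timescale networks for nonlinear value function approximation. *ICLR*, 2019.
- P. A. Ioannou and P. V. Kokotović. Instability analysis and improvement of robustness of adaptive control. *Automatica*, 1984.
- S. Khodadadian. Stochastic tracking of drifting affine fixed points. arXiv:2610.25699, 2026.
- V. Mahadevan, C. Chen, S. D. Liu and S. Zhang. Convergence of two-timescale Markovian stochastic approximations with applications in reinforcement learning. *ICML*, 2026.
- A. Pazy. *Semigroups of Linear Operators and Applications to Partial Differential Equations*. Springer, 1983.
- W. A. Sethares, D. A. Lawrence, C. R. Johnson and R. R. Bitmead. Parameter drift in LMS adaptive filters. *IEEE Transactions on Acoustics, Speech, and Signal Processing*, 1986.
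- K. S. Tsakalis. Bursting scenaria in adaptive algorithms: performance limitations and some remedies. *Kybernetika*, 1997.
- J. N. Tsitsiklis and B. Van Roy. An analysis of temporal-difference learning with function approximation. *IEEE Transactions on Automatic Control*, 1997.
- J. Wang and S. Zhang. Almost sure convergence of linear temporal difference learning with arbitrary features. *JMLR*, 2026.

## A Proof of the Upper Bound

Auxiliary symbols are local to each appendix. The constant $C$ may change between lines and depend on the sample path, but not on time.

We average the noise over short blocks, bound the weights by an energy estimate, and then freeze the features over a longer window. The last step adapts the frozen-coefficient method for parabolic evolution equations (Pazy, 1983, Chapter 5).

### A.1 Definitions and Notation

Let $\mathbf 1_s$ be the indicator vector of state $s$. Define the tabular trace $z_t=\mathbf 1_{S_t}+\lambda\gamma_tz_{t-1}$, and put

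$$g_t=z_tR_{t+1},\qquad M_t=z_t(\mathbf 1_{S_t}-\gamma_{t+1}\mathbf 1_{S_{t+1}})^\top .$$

Then $\delta_tz_t=g_t-M_tV_t$.

Let $P_\gamma(s,s')=\mathbb E[\gamma_{t+1}1\{S_{t+1}=s'\}\mid S_t=s]$. Its entries are nonnegative and at most $\gamma$ times those of the transition matrix, so $\|P_\gamma\|_D\le\gamma$. Expanding the trace shows that the stationary means of $M_t$ and $g_t$ are

$$M=D(I-P_\lambda),\qquad g=MV_\pi,\qquad\text{where } P_\lambda=(1-\lambda)(I-\lambda P_\gamma)^{-1}P_\gamma .$$

Since $\|P_\lambda\|_D\le\gamma_\lambda<1$, there is $m>0$ with $v^\top Mv\ge m\|v\|^2$ for all $v$.

Let $t_1=1$ and $t_{j+1}=t_j+\lceil t_j^{1/4}\rceil$. Block $j$ is $[t_j,t_{j+1})$. With sums and products taken over that block, set

$$\beta_j=\sum\alpha_t\asymp t_j^{1/4-a},\qquad \omega_j=\prod(1-\alpha_t\eta_t),\qquad \zeta_j=t_j^{1/4-b}.$$

Write $y_j=\mathbf w_{t_j}$, $\Psi_j=\Phi_{t_j}$ and $v_j=\Psi_jy_j$.

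### A.2 Averaging and the Size of the Weights

**Lemma 1.** *Almost surely, the averages of $M_t$, $g_t$ and $1\{S_t=s\}$ over block $j$ differ from $M$, $g$ and $d_\pi(s)$ by $O(t_j^{-1/10})$.*

*Proof.* We use the standard Poisson decomposition (Benveniste et al., 1990). Let $N_t$ be one entry of these bounded sequences, minus its stationary mean. Let $\mathcal F_t$ be the history through $S_{t+1}$.

Truncating the trace in $N_{t+i}$ after $i/2$ terms costs $O(\gamma^{i/2})$. What remains depends only on transitions after time $t+i/2$. Geometric ergodicity therefore gives $|\mathbb E[N_{t+i}\mid\mathcal F_t]|\le C\varrho^i$, for deterministic $C$ and $\varrho<1$.

Thus $H_t=\sum_{i\ge1}\mathbb E[N_{t+i}\mid\mathcal F_t]$ is bounded, and $N_t+H_t-H_{t-1}$ is a bounded martingale difference. By the Azuma–Hoeffding inequality, the block average exceeds $t_j^{-1/10}$ in absolute value with probability at most $C\exp(-t_j^{1/20}/C)$. Apply the Borel–Cantelli lemma. ∎

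The rest of this appendix is deterministic on the event of Lemma 1.

**Lemma 2.** *We have $\|\mathbf w_t\|=O(t^{h/2})$. Moreover, with $\nu=\min\{1/10,\,b-1/2\}$,*

$$y_{j+1}=\omega_jy_j+\beta_j\Psi_j^\top(g-Mv_j+p_j)+\beta_jq_j, \tag{5}$$

*where, for $t$ in block $j$,*

$$\|p_j\|+\|V_t-v_j\|\le Ct_j^{-\nu}(1+\|v_j\|),\qquad \|q_j\|\le C\zeta_j(1+\|v_j\|).$$

*Proof.* Put $N_j=1+\|v_j\|+\zeta_j\|y_j\|$. Within block $j$, Assumption 1 gives $\|\Phi_t-\Psi_j\|\le C\zeta_j$. Also

$$\|\mathbf e_t-\Phi_t^\top z_t\|\le\sum_{i<t}\gamma^i\|\Phi_{t-i}-\Phi_t\|\le C\xi_t,$$

because $\xi_{t-i}\le(i+1)\xi_t$. Hence $\|\mathbf e_t-\Psi_j^\top z_t\|\le C\zeta_j$.

Write $\mathbf w_t=\prod_{i=t_j}^{t-1}(1-\alpha_i\eta_i)\,y_j+u_t$. Then $\|V_t\|\le C(N_j+\|u_t\|)$, and so

$$\|u_{t+1}\|\le\|u_t\|+C\alpha_t(N_j+\|u_t\|).$$

Gronwall's inequality gives $\|u_t\|\le C\beta_jN_j$. Consequently

$$\|V_t-v_j\|\le C(\beta_jN_j+\zeta_j\|y_j\|),\qquad \delta_t\mathbf e_t=\Psi_j^\top(g_t-M_tV_t)+O(\zeta_jN_j).$$

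Unroll (1) across the block. Each term $\delta_t\mathbf e_t$ has coefficient $\beta_j(1+O(t_j^{-1/4}))/(t_{j+1}-t_j)$. Lemma 1 then gives (5) with

$$\|p_j\|\le C(t_j^{-1/10}N_j+\zeta_j\|y_j\|),\qquad \|q_j\|\le C\zeta_jN_j .$$

Take squared norms in (5). For large $j$ we have $\omega_j\ge1/2$, and

$$\|y_{j+1}\|^2\le\omega_j\|y_j\|^2-m\beta_j\|v_j\|^2+C\beta_j\big(\|v_j\|+\|v_j\|\|p_j\|+\|y_j\|\|q_j\|+\beta_jN_j^2\big).$$

By Young's inequality, the negative term absorbs the dependence on $v_j$. This leaves

$$\|y_{j+1}\|^2\le(\omega_j+C\beta_j\zeta_j^2)\|y_j\|^2+C\beta_j .$$

Now $\sum_j\beta_j\zeta_j^2\le C\sum_tt^{1/2-a-2b}<\infty$. Therefore

$$\|y_J\|^2\le C+C\sum_{j<J}\beta_j\prod_{j<i<J}\omega_i\le C\min\{t_J^{1-a},\,1/\eta_{t_J}\}\le Ct_J^{h}.$$

Since $h<1/2$, it follows that $\zeta_j\|y_j\|\le Ct_j^{1/2-b}$. Substituting this above proves all the claims. ∎

### A.3 Frozen Features

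**Lemma 3.** *Let $\|\Phi\|\le B$ and $A=\Phi^\top M\Phi$. For $r\ge0$,*

$$\|\Phi e^{-rA}\|\le C(1+r)^{-1/2},\qquad \|\Phi e^{-rA}\Phi^\top\|\le C(1+r)^{-1}.$$

*For $\mu>0$, the vector $w^\circ=(A+\mu I)^{-1}\Phi^\top g$ satisfies $\|\Phi w^\circ\|\le C$ and $\|w^\circ\|\le C\mu^{-1/2}$. The constants depend only on $B$, $M$ and $g$.*

*Proof.* The first two bounds are standard smoothing estimates for sectorial operators, and we prove them directly. Let $y(r)=e^{-rA}y_0$ with $\|y_0\|=1$, and let $z=y'$. Then $\|y\|\le1$ and $\int_0^\infty\|\Phi y\|^2\,dr\le1/(2m)$.

We have $z'=-Az$ and $\|z\|^2=-z^\top Ay\le\|M\|\|\Phi z\|\|\Phi y\|$. Hence

$$(r^2\|z\|^2)'\le2r\|M\|\|\Phi z\|\|\Phi y\|-2mr^2\|\Phi z\|^2\le\frac{\|M\|^2}{2m}\|\Phi y\|^2 .$$

Integrating gives $\|z\|\le C/r$, so $m\|\Phi y\|^2\le y^\top Ay\le C/r$. Together with $\|\Phi y\|\le B$, this proves the first bound. For the second, split the exponential at $r/2$ and apply the first bound to both $M$ and $M^\top$.

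The last claim follows from $m\|\Phi w^\circ\|^2+\mu\|w^\circ\|^2\le\|g\|\|\Phi w^\circ\|$. ∎

### A.4 Proof of Theorem 1

**The window.** Fix a large $J$ and put

$$T=t_J,\qquad \varepsilon=\xi_T/\alpha_T,\qquad W=T^{h/2},\qquad s=\iota\varepsilon^{-2/3},\qquad \mu=\eta_T+1/s .$$

The number $\iota\in(0,1]$ will be chosen below. Until then, $C$ does not depend on it. Note that $\varepsilon^{1/3}W\asymp T^\kappa$ and $\mu^{-1/2}\le CW$.

Let $r_j=\sum_{i=j}^{J-1}\beta_i$, and let $J_0$ be the largest index with $r_{J_0}\ge s$. Then $r_{J_0}\le2s$. Since $s=o(T^{1-a})$, we have $t_{J_0}/T\to1$.

Freeze $\Phi=\Psi_J$, and define $A$ and $w^\circ$ as in Lemma 3. Uniformly for $J_0\le j<J$,

$$\Delta_j:=\Psi_j-\Phi=O(\varepsilon r_j),\qquad 1-\omega_j=\beta_j\eta_T(1+o(1)).$$

**Comparison with the frozen system.** Let $\tilde y_j=y_j-w^\circ$ and $X=1+\max_{J_0\le j<J}\|v_j\|$. Using $\Phi^\top(g-M\Phi w^\circ)=\mu w^\circ$, we rewrite (5) as

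$$
\begin{aligned}
\tilde y_{j+1}={}&(\omega_jI-\beta_jA)\tilde y_j+(\omega_j-1+\beta_j\mu)w^\circ+\beta_j\Phi^\top(p_j-M\Delta_jy_j)\\
&+\beta_j\Delta_j^\top(g-Mv_j+p_j)+\beta_jq_j .
\end{aligned}
$$

The exponential series shows that $\omega_jI-\beta_jA=\omega_je^{-\beta_jA}+\beta_j^2\Phi^\top K_j\Phi$ with $\|K_j\|\le C$. Also $\|\Phi\tilde y_j\|\le C(X+\varepsilon r_jW)$. Thus

$$\tilde y_{j+1}=\omega_je^{-\beta_jA}\tilde y_j+\beta_j(\Phi^\top P_j+Q_j),\tag{6}$$

where

$$\|P_j\|\le C(\varepsilon r_jW+T^{-\nu}X),\qquad \|Q_j\|\le C(\varepsilon s+T^{-1/4})X+C\big(s^{-1}+o(\eta_T)\big)\mu^{-1/2}.$$

Unroll (6) from $J_0$ to $J$, multiply by $\Phi$, and apply Lemma 3. We use $\prod_{j<i<J}\omega_i\le e^{-\eta_Tr_{j+1}}$ and the integral comparisons

$$\sum_j\frac{\beta_jr_j}{1+r_{j+1}}\le Cs,\qquad \sum_j\frac{\beta_j}{1+r_{j+1}}\le C\log T,\qquad \sum_j\frac{\beta_je^{-\eta_Tr_{j+1}}}{(1+r_{j+1})^{1/2}}\le C\mu^{-1/2}.$$

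The result is

$$\|v_J-\Phi w^\circ\|\le C\Big(\frac{W}{\sqrt s}+\varepsilon sW+\frac1{s\mu}\Big)+C\Big(\frac{\log T}{T^{\nu}}+\frac{\varepsilon s+T^{-1/4}}{\sqrt\mu}\Big)X+o(1).$$

Three observations simplify this:

- $1/(s\mu)\le(s\mu)^{-1/2}\le CW/\sqrt s$.
- $\mu^{-1/2}\le\sqrt s\le CT^{1/6}$.
- $\varepsilon s/\sqrt\mu\le\min\{\iota^{3/2},CT^\kappa\}$.

We obtain

$$\|v_J-\Phi w^\circ\|\le C\iota^{-1/2}T^\kappa+\big(C\min\{\iota^{3/2},T^\kappa\}+o(1)\big)X. \tag{7}$$

Choose $\iota$ so that the coefficient of $X$ is eventually at most $1/2$. Then

$$\|v_J\|\le C(1+T^\kappa)+\tfrac12\max_{j<J}\|v_j\|.$$

Induction gives $\|v_J\|=O(1+T^\kappa)$. Lemma 2 extends this bound to all times.

**The error bound.** Suppose $\kappa<0$. Then $X$ is bounded, the right side of (7) tends to zero, and $\mu/\eta_T\to1$.

Put $E=V_\pi-\Phi w^\circ$ and $Y=(I-P_\lambda)E$, so that $\Phi^\top DY=\mu w^\circ$. Since $\|E-Y\|_D\le\gamma_\lambda\|E\|_D$, for every $\mathbf u$ we have

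$$
\begin{aligned}
(1-\gamma_\lambda^2)\|E\|_D^2+\|Y\|_D^2&\le2E^\top DY\\
&=2(V_\pi-\Phi\mathbf u)^\top DY+2\mu(\mathbf u-w^\circ)^\top w^\circ\\
&\le\|V_\pi-\Phi\mathbf u\|_D^2+\|Y\|_D^2+\tfrac\mu2\|\mathbf u\|^2 .
\end{aligned}
$$

For $t$ in block $J$, take $\mathbf u$ to be the minimizer in (4). Comparing it with $\mathbf u=0$ shows $\|\mathbf u\|\le CW$, so $\|(\Phi_t-\Phi)\mathbf u\|\le C\zeta_JW\to0$. Finally, $\mu/2\le\eta_t$ for large $J$, and $V_t-\Phi w^\circ\to0$. This proves (4). ∎

## B Proof of the Lower Bound

### B.1 The Problem and the Network

State 1 moves to state 2 with discount $1/2$. Each of the states $2,3,4,5$ moves to a uniform state in $\{1,3,4,5\}$ with discount $0$. The reward is $1$ on leaving states 1 and 5, and $0$ otherwise. This chain is irreducible and aperiodic, and $d_\pi$ is uniform.

The features are

$$\mathbf x(1)=(\tfrac\sigma2,0,0),\quad \mathbf x(2)=(\sigma,0,0),\quad \mathbf x(3)=(\rho,f,0),\quad \mathbf x(4)=(0,0,\varphi),\quad \mathbf x(5)=(0,0,1).$$

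Here $\sigma,\rho,f,\varphi$ are even functions of $\theta$ that vanish at $0$. By symmetry we work with $\theta>0$, and we write $\ell=1/\theta$. States 1 to 3 produce bursts. States 4 and 5 make $\theta$ act as a clock that pauses near each integer value of $\ell$.

**The clock.** Let $\chi_0:\mathbb R\to[0,1]$ be smooth and 1-periodic. Let it equal $0$ within distance $1/16$ of the integers, and $1$ at distance at least $1/8$. Define

$$\varphi'(\theta)=\tfrac18e^{-\ell}\big(\chi_0(\ell)+\exp(-e^{\ell^2})\big),\qquad G=\varphi\varphi',\qquad u(\theta)=\int_\theta^2\frac{d\vartheta}{G(\vartheta)} .$$

Write $u[\ell]=u(1/\ell)$ and $U_k=u[k+\frac12]$.

On $(0,2]$ we have $0<\varphi'\le1/4$. Integrating over the part of $[\ell,\ell+1]$ where $\chi_0=1$ gives $\varphi\ge\ell^{-2}e^{-\ell}/C$. Hence

$$G\ge\ell^{-2}e^{-2\ell}/C\qquad\text{when }\mathrm{dist}(\ell,\mathbb Z)\ge1/8. \tag{8}$$

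For $\ell\in[k,k+\frac1{16}]$ we have $G\le\exp(-e^{k^2})$. For $\ell\le k-\frac18$ we have $G\ge\exp(-e^{(k-7/8)^2}-Ck)$. Thus, for large $k$,

$$\log U_k\ge\tfrac12e^{k^2},\qquad u[k-\tfrac18]=U_k^{o(1)} . \tag{9}$$

By (8), we also have

$$U_k-u[\ell]\le e^{Ck}(k+\tfrac12-\ell)\qquad\text{for }\ell\in[k+\tfrac18,k+\tfrac12]. \tag{10}$$

**The bursting features.** Choose smooth functions $\chi_1\ge0$ and $\chi_2$, supported in $(-\frac14,\frac34)$, such that:

- $\chi_1=1$ on $[-\frac18,\frac58]$.
- $\chi_2=1$ on $[-\frac18,\frac18]$.
- $\chi_2(r)\ge\frac12-r$ on $[\frac18,\frac12]$, and $\chi_2(r)=\frac12-r$ on $[\frac14,\frac58]$.

For a large $k_0$, set

$$\sigma=\sum_{k\ge k_0}\sigma_k\chi_1(\ell-k),\qquad \rho=\sum_{k\ge k_0}\rho_k\chi_1(\ell-k),\qquad f=\sum_{k\ge k_0}e^{-2k}\chi_2(\ell-k).$$

Here $\sigma_k=Z_k^{-p_k}$ and $\rho_k=Z_k^{-q_k}$, where $Z_k$ is either $U_k$ or $e^{U_k}$, and $p_k,q_k\ge1/k$ are rational. We arrange that every pair of positive rationals occurs infinitely often with each choice of $Z_k$. This is what lets one network handle all schedules.

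By (9), $\sigma_k,\rho_k\le e^{-2k}$. Every derivative of $\sigma,\rho,f,\varphi$ is bounded by a polynomial in $\ell$ times $e^{-\ell}$. The features are therefore $C^\infty$, including at $\theta=0$.

**The hypotheses of Chung et al.** At state 1, $\bar\delta_t=1$ for all parameter values. Therefore

$$5L=1+(\sigma\bar w_1)^2+(\rho\bar w_1+f\bar w_2)^2+(\varphi\bar w_3)^2+(1-\bar w_3)^2 .$$

Let $\psi$ be smooth, convex and nondecreasing, with zero set $(-\infty,4]$. Take

$$\Theta=\{\psi(\theta^2)+\psi(\bar w_1^2+\bar w_2^2)+\psi(\bar w_3^2)\le1\}.$$

This set is compact and convex with smooth boundary, and it contains our initializations in its interior. Its projection has the one-sided derivatives defined in their Eq. (8).

We have $\theta\,\partial_\theta L\ge0$ when $|\theta|\ge2$, and $\bar w_3\,\partial_{\bar w_3}L\ge0$ when $|\bar w_3|\ge2$. The inequality $\bar w_1\partial_{\bar w_1}L+\bar w_2\partial_{\bar w_2}L\ge0$ holds everywhere. So $-\nabla L$ never points out of $\Theta$. The projected gradient field thus equals $-\nabla L/2$ and is Lipschitz, as their theorem requires. Assumption 1 holds by compactness.

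### B.2 The Slow Process

**Lemma 4.** *Almost surely, $\theta_t\to0$, $\bar w_{t,3}\to1$, and*

$$u(\theta_{t+1})-u(\theta_t)=\xi_t\big(1\{S_t=4\}+o(1)\big).$$

*Proof.* Consider a step from the stated set of initializations. It does not increase the norm of $(\bar w_1,\bar w_2)$. It replaces $\bar w_3$ by a convex combination of itself with $0$ or $1$. The update of $\theta$ is

$$\theta_{t+1}=\theta_t-\xi_tG(\theta_t)\big(\bar w_{t,3}^2\,1\{S_t=4\}+E_t\big),$$

where $E_t$ comes from states 2 and 3.

The derivatives of $\sigma,\rho,f$ vanish when $\mathrm{dist}(\ell,\mathbb Z)\le1/8$ or $\ell\le k_0-1/4$. Elsewhere, the gradient in $\theta$ from states 2 and 3 is $O(\ell^2e^{-4\ell})$. By (8), $|E_t|\le C\ell_t^4e^{-2\ell_t}$. We choose $k_0$ so that $|E_t|\le1/100$ always.

Since $G\le\theta/16$, a step changes $\theta$ by at most $\theta/2$. It can increase $\theta$ only when $\ell>k_0-1/4$. The set of initializations is therefore invariant, and the projection never acts.

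Because $G$ is Lipschitz, $G(\vartheta)=G(\theta_t)(1+O(\xi_t))$ for $\vartheta$ between $\theta_t$ and $\theta_{t+1}$. Thus

$$u(\theta_{t+1})-u(\theta_t)=\xi_t\big(\bar w_{t,3}^2\,1\{S_t=4\}+E_t\big)(1+O(\xi_t)). \tag{11}$$

Next,

$$|\bar w_{t+1,3}-1|\le(1-\xi_t1\{S_t=5\})\,|\bar w_{t,3}-1|+2\xi_t\varphi(\theta_t)^2\,1\{S_t=4\}.$$

The series $\sum_t\xi_t(1\{S_t=4\}-1\{S_t=5\})$ converges almost surely, since its partial sums form an $L^2$-bounded martingale. Also $\sum_t\xi_t1\{S_t=5\}=\infty$ by Lemma 1.

We use the following elementary fact. If $x_{t+1}\le(1-a_t)x_t+b_t$, where $a_t\in[0,1]$, $\sum a_t=\infty$ and $\sum b_t$ converges, then $\limsup x_t\le0$. Apply it to $x_t=|\bar w_{t,3}-1|-K$, for any $K>2\limsup_t\varphi(\theta_t)^2$. This gives

$$\limsup_t|\bar w_{t,3}-1|\le2\limsup_t\varphi(\theta_t)^2\le1/2. \tag{12}$$

So $\bar w_{t,3}^2\ge1/5$ eventually. By (11) and Lemma 1, $u(\theta_t)\to\infty$, and hence $\theta_t\to0$. Then (12) gives $\bar w_{t,3}\to1$. Since also $E_t\to0$, (11) completes the proof. ∎

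Lemma 4 implies $L\to1/5=\min L$, which proves Theorem 2(a).

Now fix a large stage $k$, and define:

- $T$, the first time with $\ell_t\ge k+\frac12$.
- $T_0$, the least time such that $\ell_t\ge k-\frac18$ throughout $[T_0,T]$.
- *Late* times, those $t\in[T_0,T]$ with $\ell_t\ge k+\frac18$.

The increments of $\ell_t$ tend to zero, so $\sigma=\sigma_k$ and $\rho=\rho_k$ throughout $[T_0,T]$. At times in this interval that are not late, $f=e^{-2k}$. Put

$$f_t=f(\theta_t),\qquad X=T^{-(b-a)/3},\qquad X_t=\max\{f_t,X\}.$$

Asymptotic notation below refers to $k\to\infty$.

**Lemma 5.** *Almost surely:*

*(i) $e^k=T^{o(1)}$ and $T_0=T^{o(1)}$. Every late $t$ satisfies $t=T^{1-o(1)}$, and $|f_T|\le T^{-b+o(1)}$.*

*(ii) There are at most $T^{b+o(1)}$ late times. At most $XT^{b+o(1)}$ times in $[T_0,T]$ have $f_t<X$, and all of these are late.*

*(iii) $\sum_{t=T_0}^{T-1}|1/X_{t+1}-1/X_t|\le T^{o(1)}/X$.*

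*(iv) Every nonempty open subset of $(0,\infty)^2$ contains a point $(p,q)$ such that, along a subsequence of stages, $\sigma_k=T^{-p+o(1)}$ and $\rho_k=T^{-q+o(1)}$.*

*Proof.* Let $\Xi_t=\sum_{i<t}\xi_i$. Lemmas 1 and 4 give $u(\theta_t)\sim\Xi_t/5$, so $\Xi_T\sim5U_k$. Hence

$$\log T\sim\frac{\log U_k}{1-b}\quad\text{if }b<1,\qquad \log T\sim\frac{5U_k}{\xi}\quad\text{if }b=1 .$$

This proves (iv), using $Z_k=U_k$ in the first case and $Z_k=e^{U_k}$ in the second. With (9), it also gives $e^k=T^{o(1)}$.

Again by (9), $\Xi_{T_0}\le U_k^{o(1)}$, which gives $T_0=T^{o(1)}$ in both cases. By (10), $\Xi_t\sim\Xi_T$ uniformly over late $t$, so $\log t\sim\log T$. Finally, $f$ vanishes between $\theta_{T-1}$ and $\theta_T$, so $|f_T|\le C\xi_{T-1}$. This proves (i).

We claim that every late $t$ satisfies

$$(T-t)T^{-b}\le T^{o(1)}X_t. \tag{13}$$

If $T-t\le T^{1/3}$, this follows from $T^{1/3-b}\le X$, which holds because $a+2b>1$. Otherwise, $[t,T)$ is much longer than a block, and Lemmas 1 and 4 give

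$$u(\theta_T)-u(\theta_t)\ge(T-t)\xi_T/6 .$$

Since $u(\theta_T)\le U_k+2\xi_{T-1}$, we obtain from (10)

$$(T-t)T^{-b}\le C\big(U_k-u(\theta_t)\big)\le e^{Ck}(k+\tfrac12-\ell_t)\le e^{Ck}f_t .$$

This proves (13). Part (ii) follows, because $X_t\le C$ and $e^{-2k}>X$.

A term in (iii) is nonzero only if $t$ or $t+1$ is late. In that case $|f_{t+1}-f_t|\le T^{-b+o(1)}=o(X)$, so $X_{t+1}\sim X_t$. By (13), the sum is at most

$$T^{-b+o(1)}\sum_{i\ge0}\max\{iT^{-b},X\}^{-2}\le T^{o(1)}/X .\qquad∎$$

### B.3 The TD(λ) Head

Fix $0<\epsilon<\min\{h/2,\,1/12\}$. By Lemma 5(iv), choose a subsequence of stages with

$$\tfrac h2<p<\tfrac h2+\epsilon,\qquad \tfrac{b-a}3+2\epsilon<q<\tfrac{b-a}3+3\epsilon .$$

Put $W=T^{h/2}$. Theorem 1 gives $\|\mathbf w_t\|\le CW$ for $t\le T$. For large $k$ we also have $\sigma_kW\to0$ and $\rho_k/X\le T^{-2\epsilon}$.

For $T_0<t<T$, the first two coordinates of $\delta_t\mathbf e_t$ are:

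- $(\sigma_k/2,\,0)$ at state 1.
- $(-(1+\lambda/4)\sigma_k^2w_{t,1},\,0)$ at state 2.
- $-V_t(3)\,(\rho_k,f_t)$ at state 3.
- Zero at states 4 and 5.

We follow the combination $I_t=w_{t,1}-\rho_kw_{t,2}/X_t$, on which the TD update at state 3 has no effect while $f_t\ge X$. It satisfies the exact recursion

$$
\begin{aligned}
I_{t+1}={}&(1-\alpha_t\eta_t)I_t+\alpha_t\sigma_k\Big(\tfrac12\,1\{S_t=1\}-(1+\tfrac\lambda4)\sigma_kw_{t,1}\,1\{S_t=2\}\Big)\\
&-\alpha_t\rho_k\Big(1-\frac{f_t}{X_t}\Big)V_t(3)\,1\{S_t=3\}-\rho_kw_{t+1,2}\Big(\frac1{X_{t+1}}-\frac1{X_t}\Big).
\end{aligned}
$$

Unroll this from $T_0+1$ to $T$, with weights $\Omega_t=\prod_{t<i<T}(1-\alpha_i\eta_i)\le1$. There are five contributions.

1. **The initial value.** It is at most $T^{o(1)}$ in absolute value, by Theorem 1 and Lemma 5(i).

2. **State 1.** All these terms are nonnegative. On the last $\lfloor T^{a+h}/2\rfloor$ steps, $\Omega_t\ge1/C$, and state 1 has frequency $1/5+o(1)$. The contribution is at least $\sigma_kT^h/C$.

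3. **State 2.** We have $\sum_t\alpha_t\Omega_t\le CT^h$ and $\sigma_kW\to0$. The contribution is $o(\sigma_kT^h)$.

4. **State 3.** Only times with $0<f_t<X$ contribute. At such times $|V_t(3)|\le CXW$ and $\alpha_t=T^{-a+o(1)}$. By Lemma 5(ii), the total is at most $\rho_kX^2WT^{b-a+o(1)}=T^{o(1)}W\rho_k/X$ in absolute value.

5. **The change in $X_t$.** By Lemma 5(iii), this is also at most $T^{o(1)}W\rho_k/X$ in absolute value.

Now $\sigma_kT^h=T^{h-p+o(1)}$ with $h-p>h/2-\epsilon>0$, whereas $W\rho_k/X\le T^{h/2-2\epsilon}$. So state 1 dominates. Since $|w_{T,1}-I_T|\le CW\rho_k/X$, we conclude that

$$w_{T,1}\ge T^{h-p-o(1)} .$$

By Lemma 5(i), and because $h/2-b\le\kappa-1/3$, for large $k$ in the subsequence

$$V_T(3)=\rho_kw_{T,1}+f_Tw_{T,2}\ge T^{h-p-q-o(1)}-T^{h/2-b+o(1)}\ge T^{\kappa-4\epsilon}.$$

Letting $\epsilon\to0$ gives the lower bounds in Theorem 2(b). Theorem 1 gives the matching upper bounds. ∎

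### B.4 The LSTD Head

For a fixed $\varsigma>0$, incremental LSTD(λ) solves

$$\Big(\varsigma I+\sum_{t<T}\mathbf e_t\big(\mathbf x_{\theta_t}(S_t)-\gamma_{t+1}\mathbf x_{\theta_t}(S_{t+1})\big)^\top\Big)\mathbf w_T=\sum_{t<T}\mathbf e_tR_{t+1}.$$

Assume $b<1$ and fix a small $\epsilon>0$. Choose stages with $\frac12<p<\frac12+\epsilon$ and $\frac b2<q<\frac b2+\epsilon$.

The first two coordinates form a closed system $H\,(w_{T,1},w_{T,2})^\top=(g_1,0)^\top$. State 1 adds nothing to $H$. State 2 adds a nonnegative number to $H_{11}$. State 3 adds $(\rho,f)^\top(\rho,f)$. Thus $H$ is symmetric positive definite. Lemmas 1 and 5 give

$$g_1\ge\sigma_kT/C,\qquad H_{11}\le CT,\qquad H_{22}\ge e^{-4k}T/C .$$

The Schur complement $H_{11}-H_{12}^2/H_{22}$ is the minimum of $(1,y)H(1,y)^\top$ over $y$. Evaluate this form at $y=-\rho_ke^{2k}\in[-1,0]$. Visits to state 3 after $T_0$ then contribute only at late times, and so

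$$H_{11}-H_{12}^2/H_{22}\le C\big(T_0+\sigma_k^2T+\rho_k^2T^{b+o(1)}\big)\le T^{o(1)} .$$

Hence $w_{T,1}\ge T^{1-p-o(1)}$. Also $|w_{T,2}|\le(H_{11}/H_{22})^{1/2}w_{T,1}\le T^{o(1)}w_{T,1}$. It follows that

$$V_T(3)\ge\big(\rho_k-T^{-b+o(1)}\big)w_{T,1}\ge T^{(1-b)/2-2\epsilon-o(1)} .$$

Letting $\epsilon\to0$ proves Theorem 2(c). ∎

## C Proof of Proposition 1

Let $X=\varepsilon^{1/3}$, $\sigma=\varepsilon^{1/2}/4$ and $\rho=\iota X$, where $\iota>0$ is a small constant. The constants $C$ below do not depend on $\iota$. Start (3) from $p=(\sigma,0)$, $q=(\rho,1)$ and $\bar{\mathbf w}=(0,2)$.

**The slow variables.** If $\sigma=\rho=0$, then $p$, $q_1$ and $\bar w_1$ stay zero and $\bar w_2^2-q_2^2=3$. In that case $-6\le\dot q_2\le-\sqrt3$ until $q_2$ reaches zero. By smooth dependence on initial conditions, for small $\varepsilon$ the coordinate $q_2$ reaches zero at a time $s_*\in[1/7,1]$, with $\dot q_2\le-1$ on $[0,s_*]$.

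On this interval, $(\dot q_1,\dot{\bar w}_1)=-e\,(\bar w_1,q_1)+O(\sigma^2)$, where $e=1+q^\top\bar{\mathbf w}$ is bounded. Therefore

$$q_1=\rho\cosh\Big(\int e\Big)+O(\sigma^2),\qquad \bar w_1=O(\rho),\qquad p=(\sigma,0)+O(\sigma\rho).$$

In particular, $\rho/2\le q_1\le C\rho$ and $|\dot q_1|\le C\rho$.

**The head.** From (3),

$$\frac\varepsilon2\frac{d}{ds}\|\mathbf w\|^2=(\tfrac12-p^\top\mathbf w)\,p^\top\mathbf w-(1+q^\top\mathbf w)\,q^\top\mathbf w\le\tfrac1{16}+\tfrac14 .$$

So $\|\mathbf w\|\le\varepsilon^{-1/2}$ on $[0,s_*]$, and $\frac12-p^\top\mathbf w\ge\frac16$ there for small $\varepsilon$.

Let $k=q_1/\max\{q_2,X\}$. Its size and total variation are at most $C\iota$. The quantity $I=w_1-kw_2$ satisfies, almost everywhere,

$$\dot I=\varepsilon^{-1}(\tfrac12-p^\top\mathbf w)(p_1-kp_2)-\varepsilon^{-1}(1+q^\top\mathbf w)(q_1-kq_2)-\dot k\,w_2 .$$

The first term integrates to at least $\varepsilon^{-1/2}/C$. The second vanishes unless $q_2<X$, which lasts for time at most $X$. Its integral is therefore at most $C\varepsilon^{-1}(X\varepsilon^{-1/2})\rho X=C\iota\varepsilon^{-1/2}$ in absolute value. The third integrates to at most $C\iota\varepsilon^{-1/2}$ in absolute value.

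For small $\iota$, we conclude that $w_1(s_*)=I+kw_2\ge\varepsilon^{-1/2}/(2C)$. Since $q_2(s_*)=0$, the value estimate of state 3 at time $s_*$ is $q_1w_1\ge\iota\varepsilon^{-1/6}/(4C)$. ∎
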